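# Continuous Dissipation Accelerates the Last Iterate of ADMM on Planted Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *alternating direction method of multipliers* (ADMM) is the implicit Euler scheme of a system of high-resolution ordinary differential equations (ODEs). Its Lyapunov function decreases through the dissipation of that system and through the numerical error of the scheme. Classical last-iterate rates use the second effect. We show that the first can be much stronger. Consider a linear program with $n$ variables, a proportional number $m$ of Gaussian constraints, and a planted solution independent of the matrix. Suppose that a fraction of order $t^\beta$ of the basic variables, and of the nonbasic reduced costs, lies below $t$. With overwhelming probability, from every initial point at bounded root-mean-square distance, the $k$-th iterate of ADMM is within root-mean-square distance $O(k^{-1/\beta}\log^Ck)$ of the solution for $2\le k\le n$. The constants do not depend on $n$, the penalty is fixed, and there is no restart, averaging or momentum. Todd's model has $\beta=1$. When $n=2m$, the same bound holds for the Peaceman–Rachford scheme, which has no numerical error. For $\chi_\beta$-distributed entries with $0<\beta<2$, no method using $k\le\sqrt n$ matrix-vector products has a better exponent.

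## 1 Introduction

First-order splitting methods are now standard tools for large linear programs. Among the oldest is ADMM (Glowinski and Marroco, 1975; Gabay and Mercier, 1976), which often reaches moderate accuracy much sooner than its theory predicts. To locate this gap, we start from the standard form

$$\min_{x\in\mathbb R^n}\ \langle q,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$. As in basis pursuit, we assign the affine constraint to a variable $x$, assign the separable term to a variable $y$, and impose $x=y$ with a multiplier $\lambda$. For $s>0$ and $\alpha\in(0,1]$, the relaxed ADMM of Eckstein and Bertsekas (1992) reads

$$\left\{\begin{aligned}
&y_k=\max(z_k,0),\qquad s\lambda_k=\min(z_k,0),\\
&x_{k+1}=\operatorname*{arg\,min}_{Ax=b}\Big\{\langle q,x\rangle+\frac1{2s}\|x-y_k+s\lambda_k\|^2\Big\},\\
&z_{k+1}=z_k+2\alpha(x_{k+1}-y_k).
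\end{aligned}\right. \tag{1.2}$$

The choice $\alpha=1/2$ is the unmodified ADMM with penalty $1/s$. The choice $\alpha=1$ is the Peaceman–Rachford scheme.

For general convex problems, ADMM has an $O(1/k)$ ergodic gap and an $O(k^{-1/2})$ last-iterate residual (He and Yuan, 2012, 2015). The latter exponent is sharp (Davis and Yin, 2016; Chen et al., 2026), and neither estimate bounds the distance to the solution. On linear programs ADMM eventually converges linearly (Boley, 2013), at a rate set by a principal angle (Demanet and Zhang, 2016). That rate deteriorates as the angle shrinks.

The established remedy is to modify the algorithm. Applegate et al. (2023) show that restarts reduce the dependence of primal-dual methods on a condition number from quadratic to linear. For the random model of Todd (1991) with a Gaussian matrix, Xiong (2025) proves that the restarted primal-dual hybrid gradient method (PDHG) settles on the optimal basis in $\widetilde O(n^{2.5}/\delta)$ iterations with probability $1-\delta$. These results leave two questions.

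> - How fast does the last iterate of the unmodified ADMM approach the solution of a large random linear program?
> - Which mechanism produces that rate?

We answer them by starting from the high-resolution ODEs of Li and Shi (2024).

### 1.1 Sign crossings: a rare but strong source of dissipation

Let $(x^\star,\lambda^\star)$ be a strictly complementary solution, and put $z^\star=x^\star+s\lambda^\star$. We call $\mu_i=|z_i^\star|$ the *margin* of coordinate $i$. The error $e_k=z_k-z^\star$ satisfies

$$\|e_k\|^2-\|e_{k+1}\|^2=4\alpha\underbrace{\sum_{i:\ z_{k,i}z_i^\star<0}\mu_i|z_{k,i}|}_{\Gamma_k}+\underbrace{\frac{1-\alpha}{\alpha}\|e_{k+1}-e_k\|^2}_{\mathbf{NE}}. \tag{1.3}$$

Here $\mathbf{NE}$ corresponds to the numerical error that Li and Shi identify as the source of the classical last-iterate rate. The term $\Gamma_k$ is the dissipation of the continuous system. The classical argument uses only that it is nonnegative.

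A heuristic suggests that much is lost in this way. Suppose the entries of $e_k$ have size $\varepsilon$, and $\varepsilon^\beta n$ margins lie below $\varepsilon$. If a fixed proportion of those coordinates has the wrong sign, then $\Gamma_k\approx\varepsilon^\beta\|e_k\|^2$, which leads to $\varepsilon\approx k^{-1/\beta}$.

The difficulty is that $\Gamma_k$ vanishes on a whole orthant, and the trajectory depends on the matrix. We must rule out every oscillation that avoids crossing the small margins, including oscillations created by the nonlinearity itself.

### 1.2 Numerical errors: neither sufficient nor necessary for the fast rate

If sign crossings are ignored, ADMM becomes a linear iteration damped only by $\mathbf{NE}$. In our model its error decays like $k^{-1/4}$ for $k\le n$ (Theorem 6.1). In the other direction, $\mathbf{NE}$ vanishes when $\alpha=1$, and (1.2) is then an isometry near $z^\star$. Even so, for $n=2m$ this scheme obeys the same bound as ADMM during its first $n$ iterations.

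An error bound does not explain the rate either. An inequality $\|e_{k+1}-e_k\|\gtrsim\varepsilon^\beta\|e_k\|$, inserted into $\mathbf{NE}$, gives a halving time of order $\varepsilon^{-2\beta}$. This is the square that restarts are designed to remove. We prove a halving time of order $\varepsilon^{-\beta}$, up to logarithms, by estimating $\sum_k\Gamma_k$ over long time windows.

### 1.3 Overview of contributions

Our results concern the model of Definition 2.1. The matrix is Gaussian and independent of the solution, $m/n$ stays away from $0$ and $1$, and the small margins follow a power law with exponent $\beta$. We allow any fixed $\alpha\in(0,1)$, and also $\alpha=1$ if $n=2m$.

1. The main result, Theorem 5.2, states that with overwhelming probability
$$\frac{\|z_k-z^\star\|}{\sqrt n}\le\frac{C\log^Ck}{k^{1/\beta}},\qquad 2\le k\le n,$$
simultaneously for all initial points at distance $O(\sqrt n)$. This is a dimension-free rate for the distance of the last iterate, without strong convexity.

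2. For $\beta=1$ and $N\le n$, the average of iterates $N$ to $2N$ has normalized objective error and infeasibility $O(N^{-2}\log^CN)$ (Theorem 5.3). Li and Shi point to $O(1/N^2)$ as a target for accelerating ADMM. On this model it is reached, up to logarithms, without changing the iteration. In Todd's model, the signs of this average give the optimal basis after $\widetilde O(n)$ iterations, for any fixed failure probability (Theorem 5.4).

3. As a complement, the exponent $1/\beta$ is optimal among all methods using at most $\sqrt n$ matrix-vector products, when the entries of the solution are $\chi_\beta$-distributed and $0<\beta<2$ (Theorem 6.2).

The powers of the logarithms are large, and we have not optimized them. Lu and Yang (2023) show that a small minimum margin can delay identification by PDHG. Our bound concerns the root-mean-square error, and it improves when small margins are more numerous.

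## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $t_-=\max(-t,0)$. The orthogonal projection onto a subspace or a set of coordinates $S$ is $P_S$.

**Definition 2.1.** Fix $\beta,K,R>0$ and $\gamma\in(0,1/2]$, and let $\gamma n\le m\le(1-\gamma)n$. Let $x^\star\ge0$ have support $B$ with $|B|=m$, and let $\lambda^\star\le0$ have support $B^c$. Assume that $\|z^\star\|\le R\sqrt n$ and that, for $I\in\{B,B^c\}$,

$$K^{-1}nt^\beta\le\#\{i\in I:\mu_i\le t\}\le Knt^\beta\qquad\text{whenever}\quad \frac{\log^2n}{n}\le t^\beta\le1. \tag{2.1}$$

The *planted Gaussian program* is (1.1), where $A$ has independent $N(0,1)$ entries, $b=Ax^\star$ and $q=-\lambda^\star$.

Adding a vector in the range of $A^\top$ to $q$ does not change the iterates. Throughout, $\alpha\in(0,1)$ is fixed, or else $\alpha=1$ and $n=2m$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,\gamma,K,R$. We take $n$ large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-D})$ for every fixed $D$.

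In the *$\chi_\beta$ model*, the nonzero entries of $x^\star$ and $-\lambda^\star$ are independent of each other and of $A$, with density proportional to $t^{\beta-1}e^{-t^2/2}$. For every fixed $s$, Chernoff's bound at dyadic values of $t$ gives (2.1) w.o.p. for a suitable $K$. The norm bound also holds w.o.p. for a suitable $R$. The case $\beta=1$ is the nondegenerate half-normal version of Todd's model, which is included in the setting of Xiong (2025).

Let $\sigma=\operatorname{sign}z^\star$, and define

$$P=P_{\ker A},\qquad U=(2P-I)\operatorname{diag}(\sigma),\qquad M=(1-\alpha)I+\alpha U.$$

The matrix $U$ is orthogonal, so $M$ is a normal contraction. Put $r=\min(m,n-m)$ and $\ell=n-2r$. The first classical fact combines the principal-angle decomposition of $\ker A$ and $\mathbb R^B$ with the matrix beta distribution (Muirhead, 1982, Section 3.3).

**Theorem 2.2.** Almost surely there are angles $\theta_1,\dots,\theta_r\in(0,\pi/2)$ and orthonormal bases $(f_j)$ of $\mathbb R^B$ and $(f_j')$ of $\mathbb R^{B^c}$ with the following properties. For $j\le r$, the matrix $U$ rotates $\operatorname{span}(f_j,f_j')$ by $2\theta_j$. It equals $-I$ on the remaining basis vectors. Given the angles, the two bases may be taken independent and Haar distributed. The variables $u_j=\sin^2\theta_j$ have density proportional to

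$$\prod_{i<j}|u_i-u_j|\prod_ju_j^{-1/2}(1-u_j)^{(\ell-1)/2}. \tag{2.2}$$

The next estimates are standard consequences of the bounds on extreme singular values of Gaussian matrices (Davidson and Szarek, 2001).

**Theorem 2.3.** Let $F$ be a uniformly random $d$-dimensional subspace of $\mathbb R^{n'}$, where $n'\asymp n$. Fix a vector $a$ and a set $S$ of at least $\log^2n$ coordinates. Then w.o.p.

$$\|P_Fa\|^2\lesssim\frac{d+\log^2n}{n}\|a\|^2,\qquad \|P_Sv\|^2\lesssim\frac{|S|+d}{n}\|v\|^2\quad\text{for all }v\in F.$$

If $d\le|S|/4$, then w.o.p. also $\|P_Sv\|^2\gtrsim|S|\|v\|^2/n$ for all $v\in F$.

Finally, we use Theorem 3.1 of Krahmer, Mendelson and Rauhut (2014), in moment form and combined with Dudley's bound.

**Theorem 2.4.** Let $\mathcal A$ be a set of complex matrices whose Frobenius and operator norms are at most $d_F$ and $d_o$. Let $\mathcal N(t)$ be its covering number in operator norm, and put $\mathcal J=\int_0^{d_o}\sqrt{\log\mathcal N(t)}\,dt$. For a standard Gaussian vector $g$ and $\nu\ge1$,

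$$\Big\|\sup_{X\in\mathcal A}\big|\|Xg\|^2-\mathbb E\|Xg\|^2\big|\Big\|_{L^\nu}\lesssim(\mathcal J+\sqrt\nu\,d_o)(\mathcal J+\sqrt\nu\,d_o+d_F).$$

## 3 Perspective from the continuous dissipation

In this section, we identify the two terms of (1.3). We then rewrite ADMM as a linear system driven by its sign crossings.

### 3.1 Derivation of the error equation

For (1.1), the system of Li and Shi (2024) becomes

$$\dot Y+\Lambda+q\in\operatorname{range}A^\top,\qquad AX=b,\qquad s^2\dot\Lambda=X-Y,$$

where $Y\ge0$, $\Lambda\le0$ and $Y_i\Lambda_i=0$. The vectors $Y-x^\star+s^2\dot\Lambda$ and $\Lambda-\lambda^\star+\dot Y$ are orthogonal. Along an absolutely continuous solution, complementarity also gives $\langle\dot Y,\dot\Lambda\rangle=0$ almost everywhere. Hence

$$\frac d{dt}\Big(\frac1{2s}\|Y-x^\star\|^2+\frac s2\|\Lambda-\lambda^\star\|^2\Big)=-\frac1s\langle Y-x^\star,\Lambda-\lambda^\star\rangle .$$

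Since $\Gamma_k=s\langle y_k-x^\star,\lambda_k-\lambda^\star\rangle$, this explains the name *continuous dissipation*. The iteration (1.2) is the $\vartheta$-method for this system, with $\vartheta=1/(2\alpha)$ and time step $2\alpha s$. It is implicit Euler for $\alpha=1/2$ and the trapezoidal rule for $\alpha=1$. All proofs below concern the discrete iteration.

Let $w_k$ be the part of $z_k$ with the wrong sign, that is, $w_{k,i}=z_{k,i}\mathbf 1\{\sigma_iz_{k,i}<0\}$.

**Lemma 3.1.** The iterates satisfy

$$e_{k+1}=Me_k-2\alpha Uw_k, \tag{3.1}$$

$$\sigma_i(e_k-w_k)_i\ge-\mu_i,\qquad \langle w_k,e_k-w_k\rangle=\sum_i\mu_i|w_{k,i}|=\Gamma_k. \tag{3.2}$$

Moreover, any sequences related by (3.1) satisfy

$$\|e_k\|^2-\|e_{k+1}\|^2=4\alpha\langle w_k,e_k-w_k\rangle+\frac{1-\alpha}\alpha\|e_{k+1}-e_k\|^2. \tag{3.3}$$

*Proof of Lemma 3.1.* Put $d_k=|z_k|-|z^\star|=\operatorname{diag}(\sigma)(e_k-2w_k)$. The point $x_{k+1}$ is the projection of $|z_k|-sq=x^\star+d_k$ onto $\{Ax=b\}$, so $x_{k+1}-x^\star=Pd_k$. Also $y_k-x^\star=(e_k+d_k)/2$. Therefore

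$$e_{k+1}=(1-\alpha)e_k+\alpha U(e_k-2w_k),$$

which is (3.1). The relations (3.2) follow from the definition of $w_k$. To obtain (3.3), expand the squared norm of this convex combination and use $\|U(e-2w)\|^2=\|e\|^2-4\langle w,e-w\rangle$. ∎

In particular, (1.3) holds and $\|e_k\|$ is nonincreasing. The proof also shows that the map $z_k\mapsto z_{k+1}$ is nonexpansive.

### 3.2 The response over a time window

We regard a sequence $w=(w_0,\dots,w_{T-1})$ as a vector in $\mathbb R^{nT}$, with the usual inner product and norms. Define

$$(\Phi e)_k=M^ke,\qquad(\mathcal Kw)_k=w_k+2\alpha\sum_{l<k}M^{k-1-l}Uw_l .$$

Solving (3.1) gives

$$(e_k-w_k)_{k<T}=\Phi e_0-\mathcal Kw. \tag{3.4}$$

**Lemma 3.2.** For arbitrary $e_0$ and $w$, the solution of (3.1) satisfies

$$\|e_T-M^Te_0\|^2\le4\alpha\langle w,\mathcal Kw\rangle,\qquad\alpha\langle w,\Phi e_0\rangle^2\le\|e_0\|^2\langle w,\mathcal Kw\rangle .$$

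*Proof of Lemma 3.2.* Summing (3.3) yields

$$0\le\|e_T\|^2\le\|e_0\|^2-4\alpha\langle w,\Phi e_0\rangle+4\alpha\langle w,\mathcal Kw\rangle.$$

The first claim follows from the case $e_0=0$ by linearity. For the second, replace $e_0$ by $te_0$ and take the discriminant in $t$. ∎

The operator $\mathcal K$ is a convolution in time. Its generating function is

$$H(\zeta)=I+2\alpha\zeta U(I-\zeta M)^{-1}=(I+\xi U)(I-\xi U)^{-1},\qquad\xi=\frac{\alpha\zeta}{1-(1-\alpha)\zeta}. \tag{3.5}$$

For $|\zeta|\le1$ we have $|\xi|\le|\zeta|$. If $\kappa=1-\alpha+\alpha e^{i\phi}$ is an eigenvalue of $M$, then $|1-\zeta\kappa|\asymp|1-\xi e^{i\phi}|$.

## 4 Uniform estimates for the response

We now prove estimates for $\mathcal K$ and $\Phi$ that hold for all inputs at once. This uniformity allows us to apply them to a trajectory that depends on $A$.

### 4.1 The mean response

By Theorem 2.2, the mean of $H(\zeta)$ given the angles is

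$$\overline H(\zeta)=t_B(\zeta)P_B+t_{B^c}(\zeta)P_{B^c},\qquad t_I(\zeta)=\frac{\operatorname{Tr}(P_IH(\zeta))}{|I|}.$$

We estimate it by taking moments of a loop equation, a method used for $\beta$-ensembles by Bourgade, Mody and Pain (2022).

**Lemma 4.1.** W.o.p., for all $|\zeta|\le\exp(-\log^4n/n)$, all $t>0$ and $I\in\{B,B^c\}$,

$$c\le\operatorname{Re}t_I(\zeta)\le|t_I(\zeta)|\le C,\qquad\#\{\kappa:|1-\zeta\kappa|\le t\}\le Cnt. \tag{4.1}$$

Here $\kappa$ ranges over the eigenvalues of $M$, counted with multiplicity.

*Proof of Lemma 4.1.* Put $\omega=(1-\xi)/(1+\xi)$ and $\eta=\operatorname{Re}\omega\gtrsim\log^4n/n$. On the $j$-th plane, $H$ has the eigenvalues

$$\frac{\cos\theta_j\mp i\omega\sin\theta_j}{D_j^\pm},\qquad D_j^\pm=\omega\cos\theta_j\mp i\sin\theta_j,$$

whose real parts are $\eta/|D_j^\pm|^2$. Both diagonal entries on this plane equal the mean of the two eigenvalues,

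$$h_j=\frac{\omega}{D_j^+D_j^-}=\frac\omega{\omega^2+(1-\omega^2)u_j}.$$

With $h=\sum_{j\le r}h_j$, we have $|I|\,t_I=h+(|I|-r)\omega$.

If $\alpha<1$, then $\omega$ lies in the disc with diameter $[0,1/(1-\alpha)]$. If $\alpha=1$, then $\ell=0$, and the symmetry $(\omega,u_j)\mapsto(1/\omega,1-u_j)$ lets us assume $|\omega|\le1$. In both cases

$$|\omega|\lesssim1,\qquad\ell|\omega|^2\lesssim\ell\operatorname{Re}\omega. \tag{4.2}$$

For the first claim, it suffices to prove $\operatorname{Re}h\gtrsim n$ and $|h|\lesssim n$.

Let $d_j=\min_\pm|D_j^\pm|$. Comparing the real parts and moduli of the eigenvalues, and using $\max_\pm|D_j^\pm|\ge\sin\theta_j$, we get

$$d_j\gtrsim\eta,\qquad|h_j|\lesssim\frac1{d_j},\qquad\sqrt{u_j}\,\Big|\frac{h_j}\omega\Big|\le\frac1{d_j},\qquad\sum_j\frac1{d_j^2}\le\frac{2|h|}\eta. \tag{4.3}$$

Fix $\omega\ne1$, put $a=-\omega^2/(1-\omega^2)$, and consider

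$$v(u)=\frac{u(1-u)}{u-a}=\frac{a(1-a)}{u-a}+1-a-u .$$

Since $1/(u_j-a)=(1-\omega^2)h_j/\omega$, direct calculation gives

$$\sum_jv'(u_j)=\sum_jh_j^2-r,\qquad 2\sum_{i<j}\frac{v(u_i)-v(u_j)}{u_i-u_j}=h^2-\sum_jh_j^2-r(r-1),$$

$$\sum_jv(u_j)\Big(\frac1{u_j}+\frac{\ell-1}{1-u_j}\Big)=\frac h\omega-r+(\ell-1)(r-\omega h).$$

Writing $\varphi$ for the density (2.2), we obtain $2\sum_j\partial_j(v(u_j)\varphi)=(\Pi+\mathcal R)\varphi$, where

$$\Pi=h^2+\ell\omega h-m(n-m),\qquad\mathcal R=\sum_jh_j^2-\frac{1+\omega^2}\omega h+r.$$

By (4.3) and the identity $\partial_jh=-(1-\omega^2)h_j^2/\omega$,

$$|\mathcal R|\lesssim\frac{|h|+n}\eta,\qquad\sum_j|v(u_j)\partial_j\Pi|\lesssim(|h|+n)\sum_jd_j^{-3}\lesssim\frac{(|h|+n)^2}{\eta^2}.$$

Now integrate by parts against $\Pi^{\nu-1}\overline\Pi^{\,\nu}$, with $\nu=\lceil\log^2n\rceil$. There are no boundary terms, because $v(u_j)\varphi$ vanishes at $u_j=0$ and $u_j=1$. The bounded variable $Z=|\Pi|/n^2$ satisfies $(|h|+n)^2\lesssim n^2(1+Z)$, so

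$$\mathbb EZ^{2\nu}\lesssim\frac{\mathbb E[Z^{2\nu-1}(1+Z)]}{n\eta}+\frac{\nu\,\mathbb E[Z^{2\nu-2}(1+Z)]}{(n\eta)^2}.$$

Hölder's inequality gives $\|Z\|_{L^{2\nu}}=o(1)$. By Markov's inequality, $Z=o(1)$ w.o.p. Since $h$ is Lipschitz in $\omega$ with a constant polynomial in $n$, a net makes this uniform in $\omega$. In particular, $|h|\lesssim n$.

Suppose that $\operatorname{Re}h/n\to0$ along a sequence on which $Z\to0$. Passing to a subsequence, we have $h/n\to iy$ and $m(n-m)/n^2\to\chi>0$, where $y\ne0$. It follows that $\ell\omega/n\to-i(y+\chi/y)$. This limit is nonzero and purely imaginary, which contradicts (4.2). Since $\operatorname{Re}h\ge0$, we conclude that $\operatorname{Re}h\gtrsim n$.

For the counting bound we may assume $t\le1$. The permitted values of $\xi$ form a disc containing $0$, so the first claim applies at $(1-t)\xi$. At that point, each eigenvalue with $|1-\xi e^{i\phi}|\le t$ contributes at least $1/(4t)$ to $\operatorname{Re}\operatorname{Tr}H\lesssim n$. All other contributions are positive, and the bound follows. ∎

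From now on, we condition on angles satisfying (4.1). We call a pair $(L,T)$ *admissible* if $L$ exceeds a sufficiently large constant and the integer $T$ satisfies

$$L^5\le T\le\min\Big\{e^L,\ \frac n{L^8\log^4n}\Big\}. \tag{4.4}$$

Put $\rho=e^{-1/T}$, and let $\oint$ denote the average over $|\zeta|=\rho$. On this circle, (4.1) and direct integration give

$$\sum_\kappa\frac1{|1-\zeta\kappa|}\lesssim nL,\qquad\oint\frac1{|1-\zeta\kappa|}\lesssim L. \tag{4.5}$$

### 4.2 Inputs that are sparse in space and time

For sequences of length $T$, define

$$\|w\|_*=\|w\|+\frac{L^4}{\sqrt n}\|w\|_1,\qquad\langle u,w\rangle_\rho=\sum_k\rho^{2k}\langle u_k,w_k\rangle .$$

If $w$ has at most $n/L^8$ nonzero entries in the whole window, then $\|w\|_*\le2\|w\|$. The next lemma shows that $\mathcal K$ is bounded and coercive on such inputs. Its entropy estimate is Maurey's empirical method, as used for restricted isometries by Rudelson and Vershynin (2008) and by Krahmer, Mendelson and Rauhut (2014).

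**Lemma 4.2.** Let $(L,T)$ be admissible. W.o.p., for all $u,w\in\mathbb R^{nT}$ and $e\in\mathbb R^n$,

$$|\langle u,\mathcal Kw\rangle|\lesssim\|u\|_*\|w\|_*,\qquad|\langle u,\Phi e\rangle|\lesssim\|u\|_*\|e\|, \tag{4.6}$$

$$\langle w,\mathcal Kw\rangle_\rho\ge c\|w\|^2-\frac CL\|w\|_*^2. \tag{4.7}$$

*Proof of Lemma 4.2.* Let $\hat w(\zeta)=\sum_k\zeta^kw_k$. Parseval's identity gives $\langle u,\mathcal Kw\rangle_\rho=\oint\hat u^*H\hat w$. We will show that w.o.p.

$$\sup_{\|u\|_*,\|w\|_*\le1}\Big|\oint\hat u^*(H-\overline H)\hat w\Big|\lesssim\frac1L. \tag{4.8}$$

Together with (4.1) and $e^{-2}\le\rho^{2k}\le1$, this gives (4.7) and the first bound in (4.6). The second bound then follows from Lemma 3.2.

*Step 1: from Haar to Gaussian vectors.* Each of the four blocks of $H-\overline H$ has the form

$$\sum_ja_j(\zeta)\big(v_j\tilde v_j^\top-\mathbb E\,v_j\tilde v_j^\top\big),$$

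where each of $(v_j)$ and $(\tilde v_j)$ is one of the two Haar bases. By (4.5), we have $\sum_j|a_j|\lesssim nL$ and $\oint|a_j|\lesssim L$.

We use a quadratic version of the classical comparison by polar decomposition; see Tropp (2012) for a linear comparison. Realize $(f_j)$ as the orthogonal polar factor of an $m\times m$ Gaussian matrix $G$. The columns of $G$ are $g_j=Yf_j$, where $Y=(GG^\top)^{1/2}$ is orthogonally invariant and independent of $(f_j)$. We have $\mathbb EY^2=mI$ and $\mathbb EY=(\mathbb EY_{11})I$, with $\mathbb EY_{11}\gtrsim\sqrt m$.

The self-adjoint map $X\mapsto\mathbb E\,YXY$ commutes with orthogonal conjugation. It is therefore a scalar $c_m$ on the irreducible space of traceless symmetric matrices. Evaluating an off-diagonal entry gives

$$c_m=\mathbb E(Y_{11}Y_{22}+Y_{12}^2)\ge\frac{\mathbb E(\operatorname{Tr}Y)^2-m^2}{m(m-1)}\gtrsim n .$$

Hence $\mathbb E[g_jg_j^\top-I\mid f]=c_m(f_jf_j^\top-I/m)$. Make the same construction independently for $(f_j')$. Then $\mathbb E[g_jg_j'^\top\mid f,f']$ equals $f_jf_j'^\top$ times a constant that is $\gtrsim n$.

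By Jensen's inequality, the $L^\nu$ norm of each block's contribution to (4.8) is at most a constant times that of

$$\sup_{\|u\|_*,\|w\|_*\le1}\big|\langle X'_ug,X_wg\rangle-\mathbb E\langle X'_ug,X_wg\rangle\big|. \tag{4.9}$$

Here $g$ collects all the Gaussian entries. The vectors $g_j,\tilde g_j$ correspond to $v_j,\tilde v_j$, and

$$X'_ug=n^{-1/2}\big(|a_j|^{1/2}g_j^\top\hat u\big)_j,\qquad X_wg=n^{-1/2}\big(a_j|a_j|^{-1/2}\tilde g_j^\top\hat w\big)_j .$$

These maps take values in a fixed finite-dimensional space of square-integrable functions on the circle, so they can be treated as matrices. Put $\|w\|_\sharp=\max_{|\zeta|=\rho}\|\hat w(\zeta)\|\le\sqrt T\|w\|$. Then

$$\|X_w\|_F\lesssim\sqrt L\,\|w\|,\qquad\|X_w\|_{\rm op}\lesssim\sqrt{L/n}\,\|w\|_\sharp,$$

and the same bounds hold for $X'_u$.

*Step 2: entropy.* Let $\mathcal N(t)$ be the covering number of $\{\|w\|_*\le1\}$ in $\|\cdot\|_\sharp$, and put $\varrho=\sqrt n/L^4$. Each $w$ in this set is the mean of a random vector whose values are $0$ and $\pm\varrho$ times the coordinate vectors of $\mathbb R^{nT}$.

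The average of $j$ independent copies has expected $\sharp$-distance $O(\varrho\sqrt{L/j})$ from $w$. Indeed, symmetrization reduces this to a Rademacher sum, and Bernstein's inequality for trigonometric polynomials reduces the maximum to $O(T)$ points. At each point, the norm of the sum is subgaussian with parameter $O(\varrho\sqrt j)$.

For $t\le\sqrt T$, choose an integer $j\asymp\varrho^2L/t^2$; this quantity is at least $1$ by (4.4). There are at most $(e(1+2nT/j))^j$ possible averages, and $nT/j\lesssim T^2L^7$. Thus $\log\mathcal N(t)\lesssim\varrho^2L^2/t^2$. For $t\le1/T$ we use instead the volume bound $\log\mathcal N(t)\le nT\log(1+2\sqrt T/t)$. Altogether,

$$\int_0^{\sqrt T}\sqrt{\log\mathcal N(t)}\,dt\lesssim\varrho L^2+\sqrt{nL/T}\lesssim\frac{\sqrt n}{L^2}.$$

*Step 3: conclusion.* Polarize (4.9), and apply Theorem 2.4 to the four families $\{X'_u+i^lX_w\}$, $0\le l\le3$, with $\nu=\log^2n$. We have

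$$\mathcal J\lesssim L^{-3/2},\qquad d_F\lesssim L^{1/2},\qquad \sqrt\nu\,d_o\lesssim\sqrt{\nu LT/n}\le L^{-3/2}.$$

The $L^\nu$ norm of (4.9) is therefore $O(1/L)$. Markov's inequality proves (4.8). ∎

Extending sequences by zero shows that (4.6) also holds on every shorter window.

### 4.3 Oscillations must cross the small margins

Deducing decay from an observability inequality is a classical strategy for damped waves (Haraux, 1989). So is proving observability one frequency at a time (Burq and Zworski, 2004). Here we need a one-sided $\ell_1$ version.

**Lemma 4.3.** Let $(L,T)$ be admissible, let $p\le1$, and suppose $T_0=\lceil L^{10}/p\rceil\le T$. Fix a set $S$ with $|S\cap B|\asymp|S\cap B^c|\asymp pn$. W.o.p., every $e\in\mathbb R^n$ with $\|M^{T_0}e\|\ge\|e\|/2$ satisfies

$$\sum_{k<T_0}\sum_{i\in S}\big(\sigma_i(M^ke)_i\big)_-\gtrsim L^6\sqrt n\,\|e\|. \tag{4.10}$$

*Proof of Lemma 4.3.* For $|\zeta|=\rho$, let $E(\zeta,t)$ be the spectral subspace of $M$ for the eigenvalues with $|1-\zeta\kappa|\le t$. These eigenvalues lie on an arc, so there are only $O(n^2)$ such subspaces. By (4.1), each lies in the complex span of $O(nt)$ vectors $f_j,f_j'$, whose indices depend only on the angles. We may therefore apply Theorem 2.3 to all of them, separately in $\mathbb R^B$ and $\mathbb R^{B^c}$.

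For a small constant $c_0$, this gives w.o.p.

$$\|P_Sv\|\gtrsim\sqrt p\,\|v\|\ \text{ on }E(\zeta,c_0p),\qquad\|P_Sv\|\lesssim\sqrt t\,\|v\|\ \text{ on }E(\zeta,t)\text{ for }t\ge c_0p,$$

and

$$\|P_{E(\rho,t)}P_S\sigma\|^2\lesssim t|S|\qquad\text{for }t\ge1/T_0. \tag{4.11}$$

Decompose any $v\in\mathbb C^n$ as $v_0+\sum_{l\ge1}v_l$. Here $v_0\in E(\zeta,c_0p)$, and $v_l$ corresponds to the shell $2^{l-1}c_0p<|1-\zeta\kappa|\le2^lc_0p$. There are $O(L)$ shells, so

$$\|P_Sv\|\ge c\sqrt p\,\|v\|-C\sum_{l\ge1}\sqrt{2^lp}\,\|v_l\|\ge c\sqrt p\,\|v\|-C\sqrt L\,\big\||I-\zeta M|^{1/2}v\big\| .$$

Apply this to $v(\zeta)=\sum_{k<T_0}\zeta^kM^ke$. Since $|\sum_{k<T_0}(\zeta\kappa)^k|\le2/|1-\zeta\kappa|$, the estimate (4.5) gives

$$\oint\big\||I-\zeta M|^{1/2}v(\zeta)\big\|^2\lesssim L\|e\|^2.$$

Put $o=(P_SM^ke)_{k<T_0}$. By Parseval's identity and the bound $\|M^ke\|\ge\|e\|/2$ for $k\le T_0$,

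$$\|o\|\ge\big(c\sqrt{pT_0}-CL\big)\|e\|\gtrsim L^5\|e\|.$$

On the other hand, (4.6) gives

$$\|o\|^2=\langle o,\Phi e\rangle\lesssim\Big(\|o\|+\frac{L^4}{\sqrt n}\|o\|_1\Big)\|e\|.$$

For large $L$ the first term on the right is absorbed. Hence $\|o\|_1\gtrsim L^6\sqrt n\|e\|$.

It remains to bound the signed sum. We have $|\sum_{k<T_0}\kappa^k|\lesssim\min\{T_0,|1-\rho\kappa|^{-1}\}$. Summing (4.11) over the shells $t=2^l/T_0$ yields

$$\Big|\sum_{k,i}\sigma_io_{k,i}\Big|\le\Big\|\sum_{k<T_0}(M^k)^\top P_S\sigma\Big\|\,\|e\|\lesssim\sqrt{T_0|S|}\,\|e\|\lesssim L^5\sqrt n\,\|e\|.$$

The left side of (4.10) equals $(\|o\|_1-\sum_{k,i}\sigma_io_{k,i})/2$, so the claim follows. ∎

## 5 Convergence rates of the last iterate and the tail average

We now return to the nonlinear iteration. For $j=0,1,\dots$ and a large constant $L_0$, define the parameters of *level $j$* by

$$\varepsilon=R2^{-j},\quad L=L_0+2\beta j,\quad\tau=\frac\varepsilon{L^5},\quad p=\tau^\beta,\quad T_0=\Big\lceil\frac{L^{10}}p\Big\rceil,\quad T=\lceil L^{18}\rceil T_0 .$$

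If $L_0$ is large enough, then $\tau\le1$ and $L^5\le T\le e^L$ at every level. So $(L,T)$ is admissible as soon as $T\le n/(L^8\log^4n)$, and we then call the level admissible.

**Lemma 5.1.** W.o.p., for every admissible level and every $z_0$ with $\varepsilon\sqrt n/2\le\|e_0\|\le\varepsilon\sqrt n$,

$$\|e_T\|^2\le\big(1-cL^{-8-36/\beta}\big)\|e_0\|^2 .$$

*Proof of Lemma 5.1.* Put $S=\{i:\mu_i\le\tau\}$. By (2.1), this set satisfies the hypothesis of Lemma 4.3. There are $O(\log n)$ admissible levels, so Lemmas 4.2 and 4.3 hold for all of them w.o.p. The rest of the proof is deterministic. We may assume $\|e_T\|\ge0.9\|e_0\|$, since otherwise there is nothing to prove.

*Step 1: every short window contains sign crossings.* Divide $[0,T)$ into $\lceil L^{18}\rceil$ windows of length $T_0$. Let $w'$ be the restriction of $w$ to the window starting at time $t$. We claim that

$$\|w'\|_*\gtrsim L^{-8}\varepsilon\sqrt n. \tag{5.1}$$

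If $\|M^{T_0}e_t\|<\|e_t\|/2$, then $\|e_{t+T_0}-M^{T_0}e_t\|\ge0.4\|e_0\|$. Lemma 3.2 and (4.6) give $\|w'\|_*\gtrsim\|e_0\|$, which implies (5.1).

Otherwise, set $u_{k,i}=-\sigma_i$ if $i\in S$ and $\sigma_i(M^ke_t)_i<0$, and set $u_{k,i}=0$ elsewhere. Lemma 4.3 gives $\langle u,\Phi e_t\rangle\gtrsim L^6n\varepsilon$. The one-sided bound in (3.2) gives

$$\sum_{k<T_0}\langle u_k,e_{t+k}-w_{t+k}\rangle\le\tau|S|T_0\lesssim L^5n\varepsilon .$$

By (3.4), it follows that $\langle u,\mathcal Kw'\rangle\gtrsim L^6n\varepsilon$. The sequence $u$ has $O(L^{10}n)$ nonzero entries, so $\|u\|_*\lesssim L^{14}\sqrt n$. Now (4.6) proves (5.1).

By Minkowski's inequality, the sum of $\|w'\|_*^2$ over the windows is at most $\|w\|_*^2$. Therefore

$$\|w\|_*\gtrsim L\varepsilon\sqrt n\ge L\|e_0\|. \tag{5.2}$$

*Step 2: the crossings cannot be concentrated.* By (3.2) and (3.4),

$$0\le\sum_{k<T}\rho^{2k}\Gamma_k=\langle w,\Phi e_0\rangle_\rho-\langle w,\mathcal Kw\rangle_\rho .$$

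Using (4.6), (4.7) and (5.2), we obtain

$$\|w\|^2\lesssim\frac{\|w\|_*^2}L+\|w\|_*\|e_0\|\lesssim\frac{\|w\|_*^2}L .$$

Hence $\|w\|\le\|w\|_*/4$ when $L_0$ is large.

*Step 3: spread-out crossings dissipate.* Define $\tau_0$ by $\tau_0^\beta=1/(KL^8T)$, so that $\tau_0\asymp\varepsilon L^{-5-36/\beta}$. By admissibility, (2.1) applies at $\tau_0$. Thus each of $B$ and $B^c$ contains at most $n/(L^8T)$ coordinates with $\mu_i\le\tau_0$.

Over the whole window, these coordinates account for at most $2n/L^8$ entries of $w$. Their $\ell_1$ norm is at most $\sqrt{2n}\,\|w\|/L^4$. By (3.2), the remaining entries have $\ell_1$ norm at most $\sum_{k<T}\Gamma_k/\tau_0$. Consequently,

$$\|w\|_*\le(1+\sqrt2)\|w\|+\frac{L^4}{\tau_0\sqrt n}\sum_{k<T}\Gamma_k .$$

Step 2 absorbs the first term on the right. With (5.2), we conclude that

$$\sum_{k<T}\Gamma_k\gtrsim L^{-3}\tau_0\varepsilon n\gtrsim L^{-8-36/\beta}\|e_0\|^2 .$$

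Summing (1.3) and discarding $\mathbf{NE}$ completes the proof. ∎

Since Lemma 5.1 is uniform in the initial point, it can be applied repeatedly along one trajectory. This gives our main theorem.

**Theorem 5.2.** Consider the planted Gaussian program of Definition 2.1. Let $\alpha\in(0,1)$, or let $\alpha=1$ and $n=2m$. W.o.p., for every $z_0$ with $\|z_0-z^\star\|\le R\sqrt n$ and every $2\le k\le n$,

$$\big(\|y_k-x^\star\|^2+s^2\|\lambda_k-\lambda^\star\|^2\big)^{1/2}\le\|z_k-z^\star\|\le C\sqrt n\,\frac{\log^Ck}{k^{1/\beta}}. \tag{5.3}$$

The same bound holds for $\|x_{k+1}-x^\star\|$. The initial point may depend on $A$, and $z_0=0$ is allowed.

*Proof of Theorem 5.2.* The first inequality follows from $\Gamma_k\ge0$. The bound on $x_{k+1}$ follows from $x_{k+1}-x^\star=Pd_k$ and $\|d_k\|\le\|e_k\|$.

At an admissible level, Lemma 5.1 shows that the error falls from at most $\varepsilon\sqrt n$ to at most $\varepsilon\sqrt n/2$ within

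$$O\big(TL^{8+36/\beta}\big)=O\big(\varepsilon^{-\beta}L^{36+5\beta+36/\beta}\big)$$

iterations. Given a large $k\le n$, consider the levels with $\varepsilon^{-\beta}\le k/\log^{C_1}k$. All of them have $L\lesssim\log k$. If $C_1$ is large enough, they satisfy

$$TL^8\le\frac k{\log^4k}\le\frac n{\log^4n},$$

so they are admissible. Their halving times also add up to at most $k$. Hence $\|e_k\|\lesssim\sqrt n\,(\log^{C_1}k/k)^{1/\beta}$. For bounded $k$, the claim follows from $\|e_k\|\le R\sqrt n$. ∎

Next, let $\bar x_N,\bar y_N,\bar z_N$ be the averages of $x_{k+1},y_k,z_k$ over $N\le k<2N$. We have $A\bar x_N=b$ and $\bar y_N\ge0$, so $\|\bar x_N-\bar y_N\|$ measures infeasibility. By (1.2) and (1.3),

$$\|\bar x_N-\bar y_N\|\le\frac{\|e_N\|}{\alpha N},\qquad0\le s\langle q,\bar y_N-x^\star\rangle\le\frac1N\sum_{k\ge N}\Gamma_k\le\frac{\|e_N\|^2}{4\alpha N}. \tag{5.4}$$

Since $s\|q\|\le R\sqrt n$, these inequalities also bound the objective error of $\bar x_N$.

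For the last iterate, nonexpansiveness makes $\|e_{k+1}-e_k\|$ nonincreasing. If $\alpha<1$, summing (1.3) from $\lfloor N/2\rfloor$ to $N$ gives $\|x_{N+1}-y_N\|\lesssim\|e_{\lfloor N/2\rfloor}\|/\sqrt N$. Inserting (5.3) into these estimates proves the following.

**Theorem 5.3.** On the event of Theorem 5.2, for the same initial points and all $2\le N\le n$,

$$\frac{\|\bar x_N-\bar y_N\|}{\sqrt n}+\frac{s\,|\langle q,\bar x_N-x^\star\rangle|}n\le\frac{C\log^CN}{N^{1+1/\beta}}.$$

If $\alpha<1$, then also $\|x_{N+1}-y_N\|/\sqrt n\le CN^{-1/2-1/\beta}\log^CN$.

Soon after iteration $n$, the average determines the basis. One linear solve then recovers $x^\star$ exactly.

**Theorem 5.4.** Under the assumptions of Theorem 5.2, let $\delta\in(0,1)$ and suppose that $\min_i\mu_i\ge(\delta/n)^{1/\beta}$. With probability at least $1-\delta-n^{-10}$,

$$\{i:\bar z_{N,i}>0\}=B\qquad\text{for all }N\ge\delta^{-1-2/\beta}\,n\log^Cn .$$

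In the $\chi_\beta$ model, the additional assumption fails with probability $O(\delta)$.

*Proof of Theorem 5.4.* Let $\bar w$ be the average of $w_k$ over $N\le k<2N$, and put $J=(I+U)(I-U)^{-1}$. Averaging (3.1) gives

$$\bar z_N-z^\star=-(I+J)\frac{e_{2N}-e_N}{2\alpha N}+(I-J)\bar w. \tag{5.5}$$

The relation $a'=Ja$ means $U(a+a')=a'-a$. Equivalently, $(a'_B,-a_{B^c})\in\ker A$ and $(a_B,-a'_{B^c})\in\operatorname{range}A^\top$. Therefore

$$J=\begin{pmatrix}0&W\\-W^\top&0\end{pmatrix},\qquad W=A_B^{-1}A_{B^c}.$$

Let $\Xi$ be the largest row norm of $A_B^{-1}$. Given $A_B$, the entries of $W$ are Gaussian. Thus $\max|W_{ij}|\le\Xi\log n$ w.o.p. Moreover, with conditional probability at least $1/2$, the first column of $W$ has an entry of size at least $\Xi/2$.

That column has the law of $g/g_0$, for independent standard Gaussians $g\in\mathbb R^m$ and $g_0\in\mathbb R$. This is because the kernel of an $m\times(m+1)$ Gaussian matrix is a uniform line. It follows that

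$$\mathbb P\Big(\Xi>\frac{4\log n}\delta\Big)\le2\,\mathbb P\Big(|g_0|<\frac\delta2\Big)+2\,\mathbb P(\|g\|_\infty>\log n)\le\delta+n^{-11}.$$

Outside the exceptional events, (5.5) and (5.4) give, for $N\ge n$,

$$\|\bar z_N-z^\star\|_\infty\lesssim\frac{\log^2n}{\delta N}\Big(\sqrt n\|e_n\|+\frac{\|e_n\|^2}{\min_i\mu_i}\Big)\le\frac{n^{1-1/\beta}\log^Cn}{\delta^{1+1/\beta}N}.$$

For $N$ as stated, with a larger constant $C$, this is less than $\min_i\mu_i$. The last assertion is a union bound. ∎

## 6 Sharpness

We first measure what the numerical error achieves alone. Setting $w_k=0$ in (3.1) gives the linearization of ADMM at the solution.

**Theorem 6.1.** In the model of Definition 2.1, let $\alpha=1/2$ and fix $e_0\in\mathbb R^n$. Then $\mathbb E\|M^ke_0\|^2\asymp k^{-1/2}\|e_0\|^2$ for $1\le k\le n$.

*Proof of Theorem 6.1.* By Theorem 2.2, the expectation is comparable to $n^{-1}\|e_0\|^2\,\mathbb E\sum_j\cos^{2k}\theta_j$. On the event (4.1), we have $\#\{j:\theta_j\le t\}\lesssim nt$ for $t\ge n^{-1/2}$. This gives the upper bound.

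For the lower bound, take $\omega=c_1k^{-1/2}$ in the proof of Lemma 4.1. The angles above $k^{-1/2}$ contribute $O(c_1n)$ to $h\gtrsim n$. Each remaining angle contributes at most $1/\omega$. For small $c_1$, at least $cnk^{-1/2}$ angles therefore lie below $k^{-1/2}$, and each of them has $\cos^{2k}\theta_j\gtrsim1$. ∎

Next, we show that the exponent in (5.3) cannot be improved. Conditioning a Gaussian matrix on adaptive queries is a standard tool for such bounds (Braverman et al., 2020; Celentano, Montanari and Wu, 2020). We combine it with a Fisher information argument in the spirit of the van Trees inequality.

**Theorem 6.2.** Consider the $\chi_\beta$ model with $0<\beta<2$, and let $1\le k\le\sqrt n$. Suppose a possibly randomized algorithm receives $b$ and $q$, computes $k$ adaptively chosen products with $A$ or $A^\top$, and returns $\hat x$. Then, for all $t>0$,

$$\mathbb P\big(\|\hat x-x^\star\|\le t\sqrt n\,k^{-1/\beta}\big)\le Ct^2+e^{-c\sqrt n}.$$

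*Proof of Theorem 6.2.* Fix the random seed, and give $B$ and $A_{B^c}$ to the algorithm. Add independent $N(0,\eta^2I)$ noise to $b$. As $\eta\to0$, the law of $(A_B,b)$ converges in total variation, and $A_B^{-1}b\to x_B^\star$. It therefore suffices to prove the bound uniformly in $\eta>0$.

*Step 1: smoothing the prior.* Put $\tau=c_0k^{-1/\beta}$. Independently for each $i\in B$, keep coordinate $i$ hidden with probability $(1-e^{-x_i^\star/\tau})^3$. Otherwise reveal $x_i^\star$ and the corresponding column of $A$. A coordinate is revealed with probability $O(\tau^\beta)$. For small $c_0$, the number $m'$ of hidden coordinates is at least $m-m/(2k)$, except with probability $e^{-c\sqrt n}$.

Condition on revealed data with this property, and subtract the known columns from $b$. What remains is a model $b=Gx+\eta g$ with an $m\times m'$ Gaussian matrix $G$. The entries of $x$ are independent, with density

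$$\pi(t)\propto t^{\beta-1}e^{-t^2/2}(1-e^{-t/\tau})^3\,\mathbf 1_{t>0}.$$

This density has two integrable derivatives on $\mathbb R$ and finite Fisher information. It satisfies $|(\log\pi)''|\le1+4/t^2$. Hence

$$\mathcal I:=\int\pi\,|(\log\pi)''|\lesssim\tau^{\beta-2}.$$

*Step 2: the posterior.* By adding queries, we may assume that round $j$ returns both $Gv_j$ and $G^\top u_j$, where $(v_j)$ and $(u_j)$ are orthonormal families. Choose $v_{k+1}$ so that the hidden part of $\hat x$ lies in $\operatorname{span}(v_1,\dots,v_{k+1})$. Let $r_j$ be the distance from $x$ to $\operatorname{span}(v_1,\dots,v_j)$. The error is then at least $r_{k+1}$.

After $j$ rounds, let $Q$ and $Q'$ project onto the orthogonal complements of the left and right queries. The matrix $G_j=G-QGQ'$ is known. For a fixed $b$, the unexplored block $QGQ'$ is still Gaussian under the prior law of $G$. Integrating it out, we find that the posterior density $\psi(x)$ is proportional to

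$$\prod_i\pi(x_i)\cdot(\eta^2+r_j^2)^{-(m-j)/2}\exp\Big(-\frac{\|Q(b-G_jx)\|^2}{2(\eta^2+r_j^2)}-\frac{\|(I-Q)(b-G_jx)\|^2}{2\eta^2}\Big).$$

*Step 3: a recursion.* Choose from the data a subspace $E\subset\ker G_j$ that is orthogonal to $v_1,\dots,v_{j+1}$ and has dimension $d=m'-2k-1$. Along $E$, the two numerators in the exponent are constant, and $\eta^2+r_j^2$ is a constant plus $\|P_Ex\|^2$. Since $d\ge4$, the Laplacian along $E$ satisfies

$$\Delta_E\log(\eta^2+r_j^2)\le\frac{2d}{r_j^2},\qquad\Delta_E(\eta^2+r_j^2)^{-1}\le0.$$

Consequently,

$$-\Delta_E\log\psi\le\sum_i|(\log\pi)''(x_i)|+\frac{md}{r_j^2}.$$

Hardy's inequality for $\sqrt\psi$ along $E$, followed by integration by parts, gives

$$(d-2)^2\int\frac\psi{\|P_Ex\|^2}\le\int\psi\,\|\nabla_E\log\psi\|^2=-\int\psi\,\Delta_E\log\psi .$$

Since $r_{j+1}\ge\|P_Ex\|$, averaging over the data yields

$$\mathbb Er_{j+1}^{-2}\le\frac{m\mathcal I+md\,\mathbb Er_j^{-2}}{(d-2)^2}\le\frac{C\mathcal I}n+\Big(1+\frac Ck\Big)\mathbb Er_j^{-2}.$$

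The last step uses $k\le\sqrt n$. The same argument applied to the prior gives $\mathbb Er_0^{-2}\lesssim\mathcal I/n$. Therefore $\mathbb Er_{k+1}^{-2}\lesssim k\mathcal I/n\lesssim k^{2/\beta}/n$, and Markov's inequality completes the proof. ∎

To compare this with ADMM, note that $AA^\top$ has a bounded condition number w.o.p. Gradient descent thus computes each projection in (1.2) to accuracy $N^{-D}\sqrt n$ with $O(D\log N)$ products. By nonexpansiveness, these errors at most add up. So $N$ iterations from $z_0=0$ can be reproduced, to any fixed polynomial accuracy in $N$, with $O(N\log N)$ products. In the range of Theorem 6.2, the exponent $1/\beta$ is therefore exact for ADMM, and ADMM is optimal up to logarithmic factors.

## 7 Conclusion and discussion

The high-resolution ODEs separate the decrease of the Lyapunov function into a continuous dissipation and a numerical error. On planted Gaussian programs whose margins satisfy (2.1), we have shown that the continuous dissipation gives the last iterate of ADMM the rate $k^{-1/\beta}$, up to logarithms, during its first $n$ iterations. The proof shows that every persistent oscillation must cross many small margins, and that these crossings cannot be concentrated on few coordinates and times.

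Several questions remain. Our halving time for $\beta=1$ is $O(\varepsilon^{-1}\log^{77}(1/\varepsilon))$, and we do not know whether any logarithm is needed. Theorem 5.4 identifies the basis from an average, and we have not shown that the last iterate does so equally early. Its dependence on $\delta$ is also weaker than that of Xiong (2025), whose analysis further covers sub-Gaussian matrices. Finally, we use the independence of the primal-dual solution and the matrix. This fails for basis pursuit and least absolute deviations with generic data. Extending the argument to those problems, and to PDHG without restarts, is a natural next step.
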